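# Galois-theoretic properties of Kac-Murdock-Szegö matrices with a rational parameter

Claude

*Autonomous unpublished manuscript*

*Abstract*

We ask which eigenvalues of $K_n(\rho)=[\rho^{|j-k|}]_{j,k=1}^n$ can be expressed by radicals when $\rho=a/b\neq1$ is a positive fraction in lowest terms. If $\gcd(a,n+1)=\gcd(b,n-1)=\gcd(a^2-b^2,n)=1$, we show that the Galois group of the characteristic polynomial is the product of the full symmetric groups on its irreducible factors. For fixed $\rho$ and all large $n$ of this kind, at most one eigenvalue is expressible by radicals. We find the irreducible factors for every $n$ when $\rho$ is an integer, and when $\rho<1$ and $b$ is a prime power. For $\rho=1/2$ and $\rho=2$ we determine the Galois group for every $n$. It is a product of two symmetric groups, with exactly two exceptions, $K_6(2)$ and $K_9(2)$. The proofs rest on a version, modulo primes, of Fikioris's theorem that double eigenvalues equal $-n$.

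## 1. Introduction

For $n\ge2$ let, as in [1],

$$K_n(\rho)=\left[\rho^{|j-k|}\right]_{j,k=1}^n. \tag{1.1}$$

For $0<\rho<1$ this is the correlation matrix of a first-order autoregressive process. Its eigenvectors form the Karhunen-Loève transform of the process, for which algorithms are still being developed [2]. It is also a standard test matrix, with $\rho=1/2$ the default value in MATLAB. Since the work of Kac, Murdock, and Szegö [3], its eigenvalues have been obtained from two trigonometric equations that are solved numerically or approximately. Fikioris extended this description to complex $\rho$. He found that, for $\rho\ne0,\pm1$, a repeated eigenvalue is always double and always equals $-n$ [1, Theorem 4.5]; see also [4].

This paper asks whether the numerical step can be avoided when $\rho$ is rational. How does the characteristic polynomial factor over $\mathbf Q$, and what is its Galois group $\Gamma$? We have not found these questions in the literature. The theorem on double eigenvalues may seem irrelevant to them, because the eigenvalues are distinct for real $\rho\neq0,\pm1$. However, the theorem survives reduction modulo a prime, and there it controls $\Gamma$.

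The matrices $K_n(\pm\rho)$ have the same eigenvalues [1, Lemma 2.5]. We therefore write $\rho=a/b$, with $a\ne b$ coprime positive integers, and set

$$B=\gcd(a,n+1)\,\gcd(b,n-1)\,\gcd(a^2-b^2,n). \tag{1.2}$$

Section 2 attaches an integer polynomial to each of the two types of eigenvalues of [1]. Section 3 shows that, after removal of at most one explicit rational eigenvalue, both polynomials are irreducible if $\rho$ is an integer, or if $\rho<1$ and $b$ is a prime power. It also gives a lower bound for the degrees of the factors that holds for all rational $\rho$. Section 4 shows that $\Gamma$ is as large as the factorization allows whenever $B=1$. Sections 5 and 6 remove the condition $B=1$ for $\rho=1/2$ and $\rho=2$, and find the two exceptional matrices.

Several ideas come from earlier work. Our polynomials are combinations of two consecutive Chebyshev polynomials. Discriminants of such combinations were computed by Dilcher and Stolarsky [5] and, more generally, by Sawa and Uchida [6]; Lemma 2.1(iii) is a root-by-root form of their formulas. For integer $\rho$, our polynomials come from Salem's construction [7], and the irreducibility argument is the usual one in that setting. Generating a Galois group by inertia transpositions is the method that Osada [8] applied to trinomials; see also [9, §4.4]. Garmi [10] recently combined it with lower bounds for root discriminants to treat trinomials with small coefficients. Section 6 follows the same strategy. Our polynomials correspond to self-inversive quadrinomials, so the trinomial results do not apply to them.

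We write $S_d$ for the symmetric group, $\Delta_k$ for the discriminant of a number field $k$, and $\omega(b)$ for the number of primes dividing $b$. The valuation $v_p$ satisfies $v_p(p)=1$. An overbar denotes reduction modulo a prime. We use the following known facts; for (F1)–(F4) see, e.g., [9], [11].

- **(F1)** (Kronecker) An algebraic integer whose conjugates all lie in $[-2,2]$ equals $\zeta+\zeta^{-1}$ for a root of unity $\zeta$.
- **(F2)** (Minkowski) The group of a finite Galois extension of $\mathbf Q$ is generated by its inertia groups.
- **(F3)** A permutation group generated by transpositions is the direct product of the full symmetric groups on its orbits.
- **(F4)** If $k\subset E$ are number fields of degrees $r$ and $d$, then $\Delta_k^{d/r}$ divides $\Delta_E$.
- **(F5)** Let $k$ be totally real of degree $r\geq2$, unramified outside $\{2,3\}$, with $\Delta_k\le6^r$. Then either $r=2$ and $\Delta_k\in\{8,12,24\}$, or $r=3$ and $\Delta_k=81$.

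Fact (F5) is read off from the enumeration in [12]. Odlyzko's bounds give $\Delta_k^{1/r}>6.5$ for $r\ge5$. The totally real cubic discriminants up to $6^3$ are $49,81,148,169$, and the quartic ones up to $6^4$ are $725,1125$.

## 2. Integer polynomials associated with eigenvalues

Eigenvalues of type 1 have skew-symmetric eigenvectors, and those of type 2 have symmetric ones. Put $\varepsilon=-1$ for type 1 and $\varepsilon=1$ for type 2, and let

$$F(z)=z^n(bz-a)+\varepsilon(b-az). \tag{2.1}$$

This is $b$ times the polynomial $s_{n+1}$ or $c_{n+1}$ of [1]. Throughout, $x=z+z^{-1}$. Table 1 defines $G$, $H$, and $m$, which satisfy $G(z)^2=z^{\deg G}H(x)$ and $2m+\deg G=n+1$.

| $n$ | type | $G(z)$ | $H(x)$ | $m$ |
|---|---|---|---|---|
| even | 1 | $z-1$ | $x-2$ | $n/2$ |
| even | 2 | $z+1$ | $x+2$ | $n/2$ |
| odd | 1 | $z^2-1$ | $x^2-4$ | $(n-1)/2$ |
| odd | 2 | $1$ | $1$ | $(n+1)/2$ |

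Table 1: The trivial factor $G$ of $F$ and related quantities

For $j=m-1$ and $j=m$, the relation $G(z)z^jX_j(x)=z^{2j+\deg G}+\varepsilon$ defines a monic $X_j\in\mathbf Z[x]$ of degree $j$. Then

$$F(z)=G(z)z^mP(x),\qquad P=bX_m-aX_{m-1}. \tag{2.2}$$

We write $P_1$ and $P_2$ when the type matters. The polynomial $P$ is primitive with leading coefficient $b$. Modulo a prime dividing $b$, it has degree exactly $m-1$. Hence, for any prime $p$, at most one root of $P$ fails to be $p$-adically integral.

By [1, (3.2) and Theorem 3.3], the eigenvalues of $K_n(\rho)$ are

$$\lambda=\frac{b^2-a^2}{R(x)},\qquad R(x)=a^2+b^2-abx=\frac{(bz-a)(b-az)}{z}, \tag{2.3}$$

where $x$ runs over the roots of $P_1P_2$. These $n$ roots are real and distinct [1, Proposition 6.1]. Since $\mathbf Q(\lambda)=\mathbf Q(x)$, we regard $\Gamma$ as a permutation group on the roots.

Roots outside $[-2,2]$ correspond to the *extraordinary* eigenvalues of [1]. There are none if $\rho<1$, and at most one of each type if $\rho>1$. An extraordinary eigenvalue is the largest or the smallest eigenvalue, and it satisfies $|\lambda|>n$ [1, Section 6].

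Finally, let

$$L(x)=nR(x)+b^2-a^2=(n+1)b^2+(n-1)a^2-nabx. \tag{2.4}$$

At an eigenvalue we have $L(x)=(n+\lambda)R(x)$, so $L$ vanishes exactly when $\lambda=-n$.

**Lemma 2.1**

(i) In $\mathbf Z[z]$ we have $(b-az)F'(z)+aF(z)=z^nL(x)$.

(ii) If the prime $p$ does not divide $B$, then $L\not\equiv0\pmod p$.

(iii) Every root $x$ of $P$ satisfies

$$(x^2-4)H(x)R(x)P'(x)^2=-\varepsilon L(x)^2. \tag{2.5}$$

*Proof:* (i) By (2.1), the left-hand side equals $nz^{n-1}(bz-a)(b-az)+(b^2-a^2)z^n$.

(ii) Suppose $p$ divides both coefficients in (2.4), so that $p\mid nab$. If $p\mid a$ then $p\mid n+1$. If $p\mid b$ then $p\mid n-1$. If $p\mid n$ then $p\mid b^2-a^2$. In each case $p\mid B$.

(iii) At a root, (i) and (2.2) give $(b-az)G(z)z^{m-1}(z-z^{-1})P'(x)=z^nL(x)$. Square this equation and use $(b-az)^2=-\varepsilon z^{n+1}R(x)$, which follows from $F(z)=0$. □

## 3. Cyclotomic eigenvalues; irreducible factors

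**Definition 3.1** An eigenvalue is *cyclotomic* if the corresponding $x$ equals $\zeta+\zeta^{-1}$ for a root of unity $\zeta$.

**Lemma 3.2** The matrix $K_n(\rho)$ has at most one cyclotomic eigenvalue. It has one in exactly the following cases:

(i) $\rho=(n+1)/(n-1)$, with $x=2$ and $\lambda=-n$, of type 1;

(ii) $\rho=1/2$ and $n\equiv1\pmod3$, with $x=1$ and $\lambda=1$;

(iii) $\rho=2$ and $n\equiv2\pmod3$, with $x=1$ and $\lambda=-1$.

In (ii) and (iii), the type is 1 for even $n$ and 2 for odd $n$.

*Proof:* If $P(\pm2)=0$ then $L(\pm2)=0$ by (2.5). Now $L(-2)>0$, while $L(2)=(b-a)[n(b-a)+a+b]$ vanishes only in case (i). In that case $F(1)=F'(1)=0$ for $\varepsilon=-1$, so $P_1(2)=0$.

Next let $F(\zeta)=0$ for a root of unity $\zeta\ne\pm1$. With $u=-\varepsilon\zeta^{n+1}$ and $w=-\varepsilon\zeta^{n-1}$, this equation reads

$$b(1-u)=a\zeta(1-w). \tag{3.1}$$

Since $u\ne w$, neither equals 1. A root of unity $u\neq1$ satisfies $v_p(1-u)\le1/(p-1)$, with equality only if $u$ has order $p$.

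If $a>1$, then (3.1) therefore forces $a=2$ and $u=-1$. Thus $b=\zeta(1-w)$. Since $b$ is odd and at most 2, we get $b=|1-w|=1$ and $\zeta=e^{\pm i\pi/3}$. If $a=1$, the same argument gives $b=2$, $w=-1$, and $\zeta=1-u=e^{\pm i\pi/3}$.

For this $\zeta$ we have $(2-\zeta)/(2\zeta-1)=-\zeta$. So $F(\zeta)=0$ means $\zeta^{n-1}=\varepsilon$ when $\rho=1/2$, and $\zeta^{n+1}=\varepsilon$ when $\rho=2$. This gives (ii) and (iii). The three cases do not overlap. □

Let $g_j$ be $P_j$ with the cyclotomic root, if any, divided out, and let $d_j=\deg g_j$. Thus $d_1=\lfloor n/2\rfloor$ and $d_2=\lceil n/2\rceil$, except that one of them is reduced by 1 in the cases of Lemma 3.2.

**Theorem 3.3** Let $n\geq2$.

(i) Each $g_j$ has at most $\omega(b)$ irreducible factors over $\mathbf Q$ if $\rho<1$, and at most $\omega(b)+1$ if $\rho>1$. In particular, each nonconstant $g_j$ is irreducible if

$$\rho\text{ is an integer,}\quad\text{or}\quad\rho<1\text{ and }b\text{ is a prime power.} \tag{3.2}$$

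(ii) The degree $d$ over $\mathbf Q$ of any non-cyclotomic eigenvalue satisfies

$$(a+b)^{2d}\ge\begin{cases}2^{n-1},&\rho<1,\\ \min\{2^{n-1},\ \rho^{n-1}-1\},&\rho>1.\end{cases} \tag{3.3}$$

*Proof:* (i) Let $f\in\mathbf Z[x]$ be a primitive irreducible factor of $g_j$. By (F1), either $f$ has a root outside $[-2,2]$, or a prime $p\mid b$ divides its leading coefficient. The first possibility occurs for at most one $f$, and only if $\rho>1$. The second occurs for at most one $f$ for each $p$, because $\deg\bar P=m-1$.

(ii) Let $T$ be the product of $R(x)$ over the $d$ roots of $f$. The numbers $R(x)$ are eigenvalues of $(b^2-a^2)K_n(\rho)^{-1}$, which is a nonsingular integer matrix by [1, (2.1)]. So they are algebraic integers, and $T$ is a nonzero integer. We have $|R(x)|\le(a+b)^2$ on $[-2,2]$, and $|R(x)|\le(a+b)^2/|\lambda|$ at an extraordinary eigenvalue. Hence $|T|\le(a+b)^{2d}$.

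Suppose that $p$ divides the leading coefficient of $f$. Then $f$ has a unique root $x$ that is not $p$-adically integral. By uniqueness $x\in\mathbf Q_p$, so we may choose $z$ with $v_p(z)=v_p(x)\le-1$. From $R(x)=-\varepsilon(b-az)^2z^{-n-1}$ we get $v_p(R(x))\ge n-1$. Thus $|T|\ge2^{n-1}$.

Otherwise $f$ has a root corresponding to an extraordinary eigenvalue $\lambda$, and $1\le|T|\le(a+b)^{2d}/|\lambda|$. The four corner entries of $K_n(\rho)$ form a principal submatrix with eigenvalues $1\pm\rho^{n-1}$. By interlacing, $|\lambda|\ge\rho^{n-1}-1$. □

**Remark 3.4** Some condition such as (3.2) is needed for irreducibility. For $K_4(1/6)$ we have $g_2=(2x+1)(3x-5)$.

## 4. Double eigenvalues modulo a prime; Galois groups

The next lemma is the modular counterpart of [1, Theorem 4.5].

**Lemma 4.1** Let $p\nmid B$. Over $\overline{\mathbf F}_p$, at most one of $\bar P_1,\bar P_2$ has a multiple root. That polynomial has only one multiple root, and the root is double.

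*Proof:* The polynomial $M(z)=zL(z+z^{-1})$ has degree at most 2 and does not depend on the type. By Lemma 2.1(ii), $\bar M\ne0$. By Lemma 2.1(i), a nonzero root of $\bar F$ of multiplicity $e$ is a root of $\bar M$ of multiplicity at least $e-1$.

Let $\zeta+\zeta^{-1}$ be a root of $\bar P$ of multiplicity $t\ge2$. If $\zeta=\zeta^{-1}$, then (2.2) gives $e\ge2t\ge4$, which is impossible. So $\zeta$ and $\zeta^{-1}$ are distinct roots of $\bar M$, each of multiplicity at least $t-1$. It follows that $t=2$ and that $\bar M$ has no other roots. In particular, $\bar M$ determines the multiple root.

Here $p$ must be odd. Indeed, if $p=2$ and $\deg\bar M=2$, then $nab$ is odd and $\bar M=(z+1)^2$.

Suppose finally that $\zeta+\zeta^{-1}$ is a root of both $\bar P_1$ and $\bar P_2$. Then $\bar F(\zeta)=0$ for both values of $\varepsilon$, so $b\zeta=a$ and $a\zeta=b$. As $a$ and $b$ are coprime, $\zeta^2=1$, a contradiction. □

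**Proposition 4.2** Let $\Gamma_0$ be the normal subgroup of $\Gamma$ generated by the inertia groups above all primes $p\nmid B$. Then $\Gamma_0$ is the direct product of the full symmetric groups on its orbits.

*Proof:* Let $\sigma$ lie in the inertia group of a prime $\mathfrak p$ above $p\nmid B$. It permutes the roots of each $P_j$. It fixes the root of $P_j$ that is not $\mathfrak p$-integral, if there is one. It preserves the residue classes of the other roots, which reduce to the roots of $\bar P_j$ with their multiplicities. By Lemma 4.1, $\sigma$ is the identity or a single transposition of the $n$ roots. Now apply (F3). □

**Theorem 4.3** If $B=1$, then $\Gamma$ is the direct product of the full symmetric groups on the roots of the irreducible factors of the characteristic polynomial. If (3.2) also holds, then

$$\Gamma=S_{d_1}\times S_{d_2}. \tag{4.1}$$

*Proof:* By (F2), $\Gamma=\Gamma_0$. The orbits of $\Gamma$ are the sets of roots of the irreducible factors. Apply Proposition 4.2 and Theorem 3.3(i). □

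**Corollary 4.4** Let $B=1$. An eigenvalue is expressible by radicals iff its degree is at most 4. For fixed $\rho$ and all sufficiently large $n$ with $B=1$, no non-cyclotomic eigenvalue is expressible by radicals. If $\rho<1$, it suffices that $n>1+8\log_2(a+b)$.

*Proof:* The group $S_d$ is solvable iff $d\le4$. Combine this with Theorem 4.3 and (3.3). □

**Remarks 4.5**

(i) For fixed $\rho$, the condition $B=1$ excludes one residue class of $n$ modulo each prime dividing $ab(a^2-b^2)$. So it holds for a set of $n$ of positive density.

(ii) Let $\rho\in(0,1)$ be a binary floating-point number and let $n$ be a power of 2. Then (3.2) holds and $B=\gcd(a,n+1)$. So (4.1) holds whenever $a$ is prime to $n+1$.

(iii) For $\rho=0.95$ and $n=64$ we have $B=1$. By Corollary 4.4, none of the 64 eigenvalues is expressible by radicals.

## 5. The cases $\rho=1/2$ and $\rho=2$: Discriminant estimates

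In this section and the next, $\rho\in\{1/2,2\}$. Then $B$ divides 6, with $2\mid B$ iff $n$ is odd and $3\mid B$ iff $3\mid n$. Put $\nu=n$ if $\rho=1/2$ and $\nu=-n$ if $\rho=2$. We have

$$R(x)=5-2x,\qquad L(x)=nR(x)\pm3=-2n(x-x_0),\qquad x_0=\frac{5\nu+3}{2\nu}. \tag{5.1}$$

Modulo 2, the polynomial $F$ is $z^{|\nu-1|}+1$ times a power of $z$. Modulo 3,

$$F\equiv b(z+1)(z^n+\varepsilon). \tag{5.2}$$

Fix a type for which $g=g_j$ has degree $d\ge3$, so that $n\geq5$. By Theorem 3.3, $E=\mathbf Q[x]/(g)$ is a field. Inertia at primes dividing $B$ need not act by transpositions. The next lemma shows that these primes nevertheless contribute little to $\Delta_E$.

**Lemma 5.1**

(i) If $n$ is odd, then $v_2(\Delta_E)\le d+1$. If also $3\mid n$, then $v_2(\Delta_E)\le d$ for $\rho=2$, and $v_2(\Delta_E)\le d-1$ for $\rho=1/2$.

(ii) If $3\mid n$, then $v_3(\Delta_E)\le d+1$. Moreover $v_3(\Delta_E)\le d$ unless

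$$n\text{ is even},\qquad\nu\equiv3\pmod9,\qquad i^n=-\varepsilon. \tag{5.3}$$

*Proof:* Let $p\mid B$, and write $v=v_p$ on $\overline{\mathbf Q}_p$. By (2.5), each integral root $x$ of $g$ satisfies

$$v(P'(x))=v(L(x))-\tfrac12v\big((x^2-4)H(x)R(x)\big)\le v(L(x)). \tag{5.4}$$

Call an integral root *critical* if $v(x-x_0)>0$. If $p=3$ and $9\mid n$, there are no critical roots, because $x_0$ is not integral. In all other cases $x_0\in\mathbf Z_p$ and $v(L(x))=1+v(x-x_0)$. By (5.1), every non-critical integral root has $v(L(x))=1$.

By Hensel's lemma, $g=g_\infty g_cg_*$ over $\mathbf Z_p$. Here $g_c$ and $g_*$ are monic, and their roots are the critical and the non-critical integral roots, respectively. The factor $g_\infty$ is linear if $p=2$ and $\rho=1/2$, and is a unit otherwise. Thus $v(\Delta_E)=\delta_c+\delta_*$, where $\delta_c$ and $\delta_*$ are the discriminant exponents of the algebras $\mathbf Q_p[x]/(g_c)$ and $\mathbf Q_p[x]/(g_*)$.

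Each exponent is at most the valuation of the corresponding polynomial discriminant. That valuation is at most $\sum v(P'(x))$, summed over the corresponding roots. Hence $\delta_*\le\deg g_*$.

Put $s=\deg g_c$. It suffices to show that $\delta_c\le s$, apart from two situations in which $\delta_c\le s+1$. These are $p=3$ with (5.3), and $p=2$ with $3\nmid n$. If $s\le1$ then $\delta_c=0$. So assume $s\ge2$, which makes $\bar x_0$ a multiple root of $\bar P$.

*Case $p=3$.* Here $9\nmid n$, and $x_0\equiv1-3/\nu\pmod3$ is congruent to 0 or 2. If $x_0\equiv2$, then $z=1$ is a root of $\bar F$ of multiplicity at least 4. But (5.2) shows that its multiplicity is at most 3. So $x_0\equiv0$ and $\bar F(i)=0$, which gives (5.3).

Then $F(i)=3\varepsilon(1-i)$, so $v(P(0))=1$. Since 3 divides both $P'(0)$ and $x_0$, we also have $v(P(x_0))=1$. The sum of $v(x-x_0)$ over the critical roots is therefore at most 1, and (5.4) gives $\delta_c\le s+1$.

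*Case $p=2$, $\nu\equiv3\pmod4$.* Here $x_0$ is odd, so a primitive cube root of unity is a root of $z^{|\nu-1|}+1$ modulo 2. Hence $3\mid\nu-1$, and so $3\nmid n$. Since $\nu-1\equiv2\pmod4$, that root is exactly double, and $s=2$. A quadratic étale algebra over $\mathbf Q_2$ has discriminant exponent at most 3. Thus $\delta_c\le s+1$.

*Case $p=2$, $\nu\equiv1\pmod4$.* Here $x_0$ is even. The only possible cyclotomic root is $x=1$, so the critical roots are exactly the roots of $P$ with $v(x)>0$. For $c\in\{x_0,2,-2\}$, the sum of $v(x-c)$ over these roots is $v(P(c))$. Summing the equality in (5.4) gives

$$\delta_c\le s+v(P(x_0))-h\,[v(P(2))+v(P(-2))], \tag{5.5}$$

where $h=1$ for type 1 and $h=1/2$ for type 2.

By (2.2), $P(2)=(\nu+3)/2\neq0$ for type 1, while $P(2)=\pm2$ and $P(-2)=\pm6$ for type 2. Since $x_0-2=(\nu+3)/(2\nu)$, both types satisfy $1\le v(P(2))\le v(x_0-2)$. Furthermore $P'(2)$ is even, because 0 is a multiple root of $\bar P$. Taylor expansion at 2 now gives $v(P(x_0))=v(P(2))$. For both types, (5.5) becomes $\delta_c\le s$. □

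These estimates do not prevent $E$ from containing $\sqrt3$ when $\rho=2$. This happens for just one dimension.

**Lemma 5.2** Let $\rho=2$, $B=6$, and $d\ge3$. If $\sqrt3\in E$, then $n=9$ and the type is 1.

*Proof:* By Lemma 3.2, $g=P$. This polynomial is monic and splits into two conjugate factors over $\mathbf Z[\sqrt3]$. So $m$ is even and $P=u^2-3w^2$, where $u,w\in\mathbf Z[x]$ have degree at most $m/2$.

We first reduce modulo 3, where all roots of $\bar P=\bar u^2$ have even multiplicity. Write $n=qn'$, with $q$ a power of 3 and $3\nmid n'$. If the odd number $n'$ exceeds 1, then $z^{n'}+\varepsilon$ has a simple root other than $\pm1$. By (5.2), this gives a root of $\bar P$ of odd multiplicity $q$. Hence $n$ is a power of 3.

We now work 2-adically. Write $F=Gf$, where $f=U^2-3W^2$ with $U=z^{m/2}u(x)$ and $W=z^{m/2}w(x)$ in $\mathbf Z[z]$. Let $\zeta\ne1$ be a root of unity of odd order dividing $n+1$. Evaluate all polynomials at $\zeta$, in the unramified ring $\mathbf Z_2[\zeta]$.

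There $F$ is even and $G$ is a unit, so $U\equiv W\pmod2$. Second derivatives of integer polynomials are divisible by 2, and therefore

$$f/2\equiv W^2,\qquad f'/2\equiv W(U'+W'),\qquad f''/2\equiv(U'+W')^2\pmod2.$$

Since $G'$ is $0$ or $2z$, the values $F/2$, $F'/2$, $F''/2$ are congruent to $G$ times these three quantities. Consequently

$$(F'/2)^2\equiv(F/2)(F''/2)\pmod2. \tag{5.6}$$

Put $N=(n+1)/2$ and $y=\zeta+\zeta^{-1}$. From $F=z^{n+1}-2z^n-2\varepsilon z+\varepsilon$ we find

$$F/2\equiv\tfrac{1+\varepsilon}{2}+y,\qquad F'/2\equiv\zeta^{-1}(N+y),\qquad F''/2\equiv N\zeta^{-2}\pmod2.$$

Thus (5.6) reads

$$(N+y)^2\equiv N\left(\tfrac{1+\varepsilon}{2}+y\right)\pmod2. \tag{5.7}$$

For type 2, $N=m$ is even, and (5.7) gives $\zeta\equiv1$. This is impossible, because roots of unity of odd order remain distinct modulo 2. So no such $\zeta$ exists, and $n+1$ is a power of 2. Powers of 3 are congruent to 1 or 3 modulo 8, so $n\le3$, contrary to $d\ge3$.

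For type 1, $N=m+1$ is odd, and we may take $\zeta$ of order $N$. Then (5.7) gives $y^2+y+1\equiv0$, that is, $\zeta^4+\zeta^3+\zeta^2+\zeta+1\equiv0$. Hence $N=5$ and $n=9$. □

## 6. The cases $\rho=1/2$ and $\rho=2$: Galois groups for all $n$

**Theorem 6.1** Let $\rho\in\{1/2,2\}$ and $n\ge2$. Then $\Gamma=S_{d_1}\times S_{d_2}$, with exactly two exceptions.

(i) For $K_6(2)$ we have $\Gamma=S_3\times C_3$, with $C_3$ cyclic of order 3. The type-2 eigenvalues are

$$\frac{3}{4\cos(2\pi j/9)-3},\qquad j=1,2,4. \tag{6.1}$$

(ii) For $K_9(2)$ we have $\Gamma=D_4\times S_5$, with $D_4$ dihedral of order 8. The type-1 eigenvalues are, with independent signs,

$$\frac{-3}{4\pm\sqrt{9\pm4\sqrt3}}. \tag{6.2}$$

*Proof:* By Theorem 4.3 we may assume $B>1$. Consider a type with $d\ge3$, and let $E=\mathbf Q(x)$ for a root $x$ of $g$. Let $k$ be the subfield of $E$ fixed by $\Gamma_0$, and let $r$ be its degree. Then $k$ is totally real and unramified at the primes not dividing $B$. It is the fixed field of $\Gamma_x\Gamma_0$, where $\Gamma_x$ is the stabilizer of $x$. So $k=\mathbf Q$ iff $\Gamma_0$ is transitive on the roots of $g$.

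By (F4) and Lemma 5.1, $\Delta_k^{1/r}$ is at most $2^{4/3}$, $3^{4/3}$, or $6$ when $B=2$, $3$, or $6$, respectively. If $k\ne\mathbf Q$, then (F5) leaves three possibilities.

- $\Delta_k=8$ or $24$. Then $n$ is odd and $v_2(\Delta_E)\ge3d/2>d+1$, contradicting Lemma 5.1(i).
- $\Delta_k=81$. Then $3\mid n$ and $v_3(\Delta_E)\ge4d/3$. By Lemma 5.1(ii), $d=3$ and (5.3) holds. Hence $n=6$, $\nu=-6$, and $\varepsilon=1$. This is type 2 of $K_6(2)$.
- $\Delta_k=12$. Then $B=6$ and $v_2(\Delta_E)\ge d$, so $\rho=2$ by Lemma 5.1(i). By Lemma 5.2, this is type 1 of $K_9(2)$.

For every other type with $d\ge3$ we have $k=\mathbf Q$. Proposition 4.2 then shows that $\Gamma$ contains every permutation of the roots of $g$ that fixes all remaining roots. So $\Gamma$ is the direct product of $S_d$ and the Galois group of the other polynomial $g_j$. If that polynomial has degree at most 2, its group is symmetric by Theorem 3.3. This proves the theorem when $\max\{d_1,d_2\}\ge3$, except for $K_6(2)$ and $K_9(2)$.

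For $K_6(2)$, the argument applies to type 1, and

$$P_2=x^3-3x^2+3=(x-1)^3-3(x-1)+1.$$

The roots are $1+2\cos(2\pi j/9)$ for $j=1,2,4$, and the group is $C_3$.

For $K_9(2)$, the argument applies to type 2, and

$$P_1=x^4-2x^3-3x^2+4x+1=(x^2-x)^2-4(x^2-x)+1.$$

The roots are $\frac12\big(1\pm\sqrt{9\pm4\sqrt3}\big)$. The product $(9+4\sqrt3)(9-4\sqrt3)=33$ is not a square in $\mathbf Q(\sqrt3)$, so the group is $D_4$. Formulas (6.1) and (6.2) follow from (2.3).

It remains to treat $d_1,d_2\le2$. If one degree is at most 1, irreducibility suffices. If $d_1=d_2=2$, then either $n=4$, where $B=1$, or $n=5$ and $\rho=2$. In the latter case $g_1=x^2-2x-1$ and $g_2=x^2-x-4$ have discriminants 8 and 17, so $\Gamma=S_2\times S_2$. □

**Corollary 6.2** Let $\rho\in\{\pm1/2,\pm2\}$. All eigenvalues of $K_n(\rho)$ are expressible by radicals iff $n\le8$. For $n\ge11$, no eigenvalue is expressible by radicals, except for the eigenvalue $1$ or $-1$ of Lemma 3.2 when it occurs.

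*Proof:* We may take $\rho>0$. By Lemma 3.2, both degrees $d_j$ are at most 4 for $n\le8$. We have $d_2=5$ for $n=9,10$, and both degrees are at least 5 for $n\ge11$. Apply Theorem 6.1. □

**Remark 6.3** The two exceptional matrices have $B=3$ and $B=6$. They show that the condition $B=1$ cannot simply be dropped from Theorem 4.3.

## 7. Discussion

Our results leave two questions open.

(i) We have not determined $\Gamma$ when $B>1$ and $\rho\notin\{1/2,2\}$. Proposition 4.2 still applies, and $\Gamma/\Gamma_0$ is the group of a totally real field ramified only at primes dividing $B$. For large $B$, however, discriminant bounds no longer restrict such fields to a short list.

(ii) When (3.2) fails, Theorem 3.3 bounds the number and the degrees of the irreducible factors, but does not identify them. It is natural to ask whether, for each fixed rational $\rho\neq0,\pm1$, both $g_1$ and $g_2$ are irreducible for all large $n$. By Theorem 4.3, a positive answer would give (4.1) for all large $n$ with $B=1$.
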